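# Unique Equivariance at Polynomial Size: A Sylow Dichotomy for Parameter-Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is *uniquely* equivariant to a permutation group if it has the symmetries of that group and no others. We determine when parameter-sharing achieves this efficiently, for every class of finite groups closed under subgroups and direct products. If all Sylow subgroups in the class are abelian, every action has a uniquely equivariant network of polynomial size, with an absolute exponent. Moreover, on inputs without ties, parameter-sharing then matches any unconstrained ReLU network on equivariant targets, with additive polynomial overhead. Every other class contains nilpotent groups on $N$ inputs for which both tasks require $2^{\Omega(N)}$ neurons, regardless of depth, nonlinearity and the action on hidden layers. As a by-product, we obtain 2-groups of degree $N$ that are not isomorphic to the automorphism group of any graph with $2^{o(N)}$ vertices.

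---

Tying the weights of a network imposes a symmetry, but it can impose more than was intended. Ravanbakhsh, Schneider and Póczos (2017) introduced unique equivariance to exclude this. They identified the equivariances of a layer with the automorphisms of its sharing pattern, and proposed a sparse design for semi-regular actions. For a single layer with matching inputs and outputs, they observed that the attainable groups are the 2-closed ones. Hidden layers lift this restriction if they may be as large as the group, which is often exponential in the input. This leaves the quantitative question: **which symmetries can parameter-sharing encode exactly, with a network of reasonable size?**

The known general constructions use high-order tensors (Maron et al., 2019) or the regular action (Ravanbakhsh, 2020). Both can be exponentially large even for abelian groups. The standard obstruction is the alternating group, which needs tensors of linear order (Maron et al., 2019) and graphs of exponential size (Liebeck, 1983). The support method for symmetric circuits (Anderson & Dawar, 2017) also draws its strength from large symmetric groups. More recently, Hume et al. (2026) documented unintended symmetries in many architectures. Bhattacharyya (2026) bounded the overhead of imposing $S_N$-symmetry and asked about other groups. In constraint satisfaction, Bulín & Kompatscher (2023) found short existential definitions for relations in residually finite varieties. By Ol'shanskii (1969), these include subgroups of powers of a fixed group with abelian Sylow subgroups. Their bound depends on that group, and existential variables need not be computable from an input.

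We show that the Sylow subgroups decide the question. Our upper bound covers arbitrary actions, including those of non-solvable groups and groups of unbounded derived length. Our lower bound already holds for 2-groups whose orbits have four points. Its mechanism is that all small representations of a suitable group extend, compatibly, to a larger group. A small network therefore cannot tell the two groups apart.

Section 1 states the dichotomy. Section 2 finds the unintended symmetries of narrow networks, and Section 3 designs the efficient ones. Proofs are in Appendix A, and the published results they use are in Appendix B.

## 1. Group Action and Deep Parameter-Sharing

A finite group $G$ acts faithfully on the input indices $\mathbb N=\{1,\dots,N\}$, where $N\ge2$. It also acts on a set $\mathbb M$ of $M\ge 1$ output indices. Permutations act on vectors by $(\pi x)_{\pi n}=x_n$.

**Definition 1.1.** A function $\phi:\mathbb R^N\to\mathbb R^M$ is **uniquely $G$-equivariant** if the pairs $(\pi,\tau)\in S_{\mathbb N}\times S_{\mathbb M}$ satisfying $\phi(\pi x)=\tau\phi(x)$ for all $x$ are exactly those induced by $G$.

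**Definition 1.2.** A *network* is a directed acyclic graph with colored nodes and edges, inputs $\mathbb N$ and outputs $\mathbb M$. Each non-input node computes
$$y_v=\sigma_v\Big(b_v+\sum_{u\to v}w_{uv}y_u\Big).$$
The weight, bias and measurable nonlinearity depend only on the corresponding color. It is a **$G$-network** if the action on inputs and outputs extends to an action on the colored graph. Its **size** is the number of nodes. Its **orbit width** is the largest size of an orbit of nodes.

Orbit width measures a single channel, so bounding it restricts neither depth nor the number of channels. Nothing is gained by letting a larger group act on the graph and induce $G$ on the inputs and outputs. Nodes in an orbit of the kernel have equal values, and merging them gives a $G$-network.

An *ordinary* network has no symmetry requirement. A ReLU network uses only ReLU and the identity as nonlinearities.

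Let $X_\delta$ consist of the $x\in[0,1]^N$ whose coordinates differ pairwise by at least $\delta$. Put $\|f\|_\delta=\sup_{x\in X_\delta}\|f(x)\|_\infty$. For $x$ without ties, let $r_x\in S_{\mathbb N}$ send $n$ to the rank of $x_n$, so that $r_{\pi x}=r_x\pi^{-1}$.

An **A-group** is a finite group all of whose Sylow subgroups are abelian. Every exponent $O(1)$ below is an absolute constant.

**Theorem 1.1 (Dichotomy).** *Let $\mathcal C$ be a class of finite groups closed under isomorphism, subgroups and direct products.*

**I)** *Suppose $\mathcal C$ consists of A-groups. Then, for every $G\in\mathcal C$ and all actions as above:*

- *(a) Some ReLU $G$-network of size $(NM)^{O(1)}$ is uniquely $G$-equivariant.*
- *(b) For every $\delta>0$ and ordinary ReLU network $\psi$ of size $T$, there is a ReLU $G$-network $\phi$ of size $T+(NM)^{O(1)}$ and orbit width $(NM)^{O(1)}$ such that $\|\phi-f\|_\delta\le\|\psi-f\|_\delta$ for every $G$-equivariant $f$.*

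**II)** *Otherwise there are a prime $p$ and $\varepsilon>0$ such that, for infinitely many $N$, some $p$-group $G\in\mathcal C$ acts on $N$ inputs with orbits of bounded size, and:*

- *(a) For any $\mathbb M$, no $G$-network of orbit width at most $2^{\varepsilon N}$ is uniquely $G$-equivariant.*
- *(b) Some $G$-invariant $f:[0,1]^N\to\{0,1\}$ has $L^1$-distance at least $1/p$ from every such network with one output. Yet for every $\delta>0$, an ordinary ReLU network of size $N^{O(1)}$ computes $f$ on $X_\delta$.*

Ordinary networks are universal, so in case I polynomial orbit width suffices for universal approximation away from ties.

> **Example 1.1 (Polygons and polyhedra).** Suppose the input consists of many parts, each with symmetry group $B$, and only certain joint transformations of the parts are allowed. The relevant class consists of the subgroups of powers of $B$. The dihedral group $D_m$ of the $m$-gon is an A-group exactly when $4\nmid m$. Thus every joint symmetry of triangles, pentagons or hexagons has polynomial cost, while some joint symmetries of squares have exponential cost. Likewise, the rotation groups of the tetrahedron and icosahedron fall in case I, and that of the cube falls in case II.

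## 2. Symmetry Groups of a Narrow Network

Every non-abelian $p$-group contains a subgroup $P=\langle a,b\rangle$ in which $c=[a,b]$ is central of order $p$ and $P/Z(P)\cong\mathbb F_p^2$. Write $(u,v)$ for the class of $a^ub^v$. Let $P^n$ act on the disjoint union $\mathbb N$ of $n$ copies of a faithful $P$-set. Each $g\in P^n$ has coordinates $u(g),v(g)\in\mathbb F_p^n$. Put
$$Z=\langle c\rangle^n\cong\mathbb F_p^n,\qquad Z_0=\Big\{z\in Z:\sum_i z_i=0\Big\}.$$

For a linear code $C\le\mathbb F_p^n$, let
$$H_C=\{g\in P^n: u(g)\in C,\ v(g)\in C^\perp\}.$$
The commutator of two elements is $(u_iv_i'-u_i'v_i)_i\in Z_0$, so $H_C/Z_0$ is abelian. Choose a character $\eta:H_C\to\mathbb C^\times$ that is trivial on $Z_0$ but not on $Z$, and define
$$G_C=\ker\eta,\qquad G_C^+=G_CZ.$$
Then $G_C\cap Z=Z_0$ and $|G_C^+:G_C|=p$. In particular, $c_1=(c,1,\dots,1)$ is not in $G_C$.

This construction combines two familiar ideas. Pairing a code with its dual comes from quantum codes (Calderbank & Shor, 1996). That central quotients of $D_4^n$ can have exponential degree is due to Neumann (1986).

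The cost of $G_C$ depends on how well connected the code is. For $S\subseteq[n]$, put
$$\kappa(S)=\dim C|_S+\dim C|_{[n]\setminus S}-\dim C .$$

**Definition 2.1** (after Robertson & Seymour, 1991). A **tangle of order $k\ge1$** for $C$ is a family of subsets of $[n]$, called *small*, such that:

- (T1) if $\kappa(S)<k$, then $S$ or its complement is small;
- (T2) no three small sets, not necessarily distinct, cover $[n]$;
- (T3) singletons are small.

Given such a tangle, call a complex representation of $G_C$ **light** if all its irreducible constituents have dimension less than
$$d=p^{\,k/(p-1)-1}.$$

**Theorem 2.1.** *The light representations of $G_C$ can be extended to $G_C^+$ so that:*

1. *every $G_C$-equivariant linear or bilinear map between them is $G_C^+$-equivariant;*
2. *every light permutation representation $\mathbb C^Y$ extends to a permutation representation on $Y$;*
3. *if $\mathbb C^{\mathbb N}$ is light, its extension is the original action.*

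**Corollary 2.2.** *Every $G_C$-network of orbit width less than $d$ is a $G_C^+$-network. In particular, it is not uniquely $G_C$-equivariant for any choice of weights.*

The theorem also applies to steerable networks that combine light representations by linear maps and tensor products. Random codes make $d$ exponential.

**Proposition 2.3.** *For large $n$ divisible by 3, there is a code $C\le\mathbb F_p^n$ for which the sets of size less than $n/3$ form a tangle of order $k=n/3-O(\sqrt n)$. For its doubled code $\{(u,u):u\in C\}$, the sets of size less than $2n/3$ form a tangle of the same order.*

> **Example 2.1 (Patches on a torus).** Let $P=D_4$ act on a $2\times2$ patch of pixels, with $a$ the left-right flip, $b$ the transpose and $c$ the half-turn. For any binary code we may take
> $$G_C=\Big\{a^ub^vc^z:\ u\in C,\ v\in C^\perp,\ \sum_i z_i=0\Big\}.\tag{1}$$
> Indeed, $(-1)^{\sum z_i}$ is a character of $H_C$, because moving $b^v$ past $a^{u'}$ creates an even number of half-turns. Proposition 2.3 gives $d=2^{N/12-O(\sqrt N)}$.
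>
> For a geometric instance, put a patch on each edge of an $L\times L$ toroidal grid, and let $C$ be the cut space. We may flip the patches along a cut, transpose those along a cycle, and turn any two. This code has a tangle of order $\Omega(L)$ (Robertson & Seymour, 1991; Mazoit & Thomassé, 2007). Below orbit width $2^{\Omega(L)}$, an invariant network therefore cannot detect the half-turn of a single patch. Adjoining the lattice symmetries gives a transitive group that still excludes $c_1$, so the same bound holds for it.

For a small modification of these groups, even changing the action does not help.

**Corollary 2.4.** *For infinitely many $N$, there is a 2-group of degree $N$ such that every graph whose automorphism group is isomorphic to it has at least $2^{N/24-O(\sqrt N)}$ vertices.*

Liebeck (1983) proved an exponential gap of this kind for alternating groups. We know of no earlier solvable example.

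## 3. Structure Design

We first describe an A-group as the stabilizer of a small nested set, and then turn that description into a network.

### 3.1. Nested Design

**Definition 3.1.** An **object** over a set $X$ of atoms is an atom, or a finite set of pairs $(\gamma,u)$ in which $\gamma$ is an integer *color* and $u$ is a previously formed object. Plain sets use color 0, and tuples use positions as colors. The *constituents* of an object are the object itself and, recursively, the constituents of its members. Its *size* is the number of distinct constituents plus the total number of pairs in them.

Permutations of $X$ act on objects by relabeling atoms.

**Theorem 3.1.** *Every A-group $G\le S_X$ is the full stabilizer in $S_X$ of an object of size $|X|^{O(1)}$.*

> **Example 3.1 (Even swaps).** Given $n\ge2$ pairs of atoms $\{x_i^0,x_i^1\}$, let $G$ swap an even number of pairs. It has order $2^{n-1}$, and the same orbits on $(n-1)$-tuples as the group of all swaps. Put $u_1^s=x_1^s$ and
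> $$u_{i+1}^s=\{(u_i^t,x_{i+1}^{s-t}):t\in\mathbb F_2\}.$$
> Then $u_n^0$ has size $O(n)$ and stabilizer $G$.

This parity device goes back to Cai et al. (1992). Its nested-set forms are due to Dawar et al. (2008) and Abu Zaid et al. (2014). The difficulty for a general A-group is that it permutes the constraints being checked, and a single constraint may have exponentially many images. The proof selects constraints with small orbits.

> **Example 3.2 (From an object to a network).** Let $h$ be an object over $\mathbb N$ with stabilizer $G$. For constituents $u,v$, introduce a neuron $e_{u,v}$ that indicates, on $X_{1/N}$, whether $r_xu=v$. For atoms this is a rank test. For sets of equal cardinality, use
> $$e_{u,v}=\mathrm{ReLU}\Big(1-|u|+\sum_{(\gamma,u')\in u,\ (\gamma,v')\in v}e_{u',v'}\Big),$$
> and in all other cases use 0. The group acts on the first index. The output $e_{h,h}$ indicates whether $r_x\in G$, so it is uniquely $G$-invariant.
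>
> For any $G$, we can take $h$ to be the orbit of $(1,\dots,N)$. For the groups of Section 2 this gives size $2^{O(N)}$, matching the lower bound up to the constant in the exponent.

### 3.2. Canonical Design

An object also lets a network move its input to a canonical position. Canonicalization is an established route to equivariance (e.g., Kaba et al., 2023). Here it is carried out entirely by a small network with shared parameters.

**Theorem 3.2.** *Let $G$ be an A-group, let $\delta>0$, and let $\psi$ be an ordinary ReLU network of size $T$. There is a ReLU $G$-network $\phi$ of size $T+(NM)^{O(1)}$ and orbit width $(NM)^{O(1)}$ with the following property. For each $x\in X_\delta$, some $g\in G$ satisfies $\phi(x)=g^{-1}\psi(gx)$.*

## 4. Conclusion

For classes closed under subgroups and products, the worst-case cost of exact parameter-sharing is either polynomial or at least exponential, and the Sylow subgroups determine which. The same boundary governs the cost of matching unconstrained networks away from ties.

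The classification concerns classes and deterministic networks. An individual group with non-abelian Sylow subgroups can be cheap, as $S_N$ is. We have not optimized the polynomial exponents, and we do not address whether training finds the weights constructed here.

## References

- Abu Zaid, F., Grädel, E., Grohe, M., Pakusa, W. Choiceless polynomial time on structures with small abelian colour classes. *MFCS*, 2014.
- Anderson, M., Dawar, A. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.* 60, 2017.
- Babai, L., Cameron, P. J., Pálfy, P. P. On the orders of primitive groups with restricted nonabelian composition factors. *J. Algebra* 79, 1982.
- Bhattacharyya, D. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
- Bulín, J., Kompatscher, M. Polynomial definability in constraint languages with few subpowers. arXiv:2305.01984, 2023.
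- Cai, J.-Y., Fürer, M., Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- Calderbank, A. R., Shor, P. W. Good quantum error-correcting codes exist. *Phys. Rev. A* 54, 1996.
- Dawar, A., Richerby, D., Rossman, B. Choiceless polynomial time, counting and the Cai–Fürer–Immerman graphs. *Ann. Pure Appl. Logic* 152, 2008.
- Hume, J., Bamberger, J., Bronstein, M. Symmetry slippage in equivariant ML: creation, computation, and corrections. arXiv:2611.36912, 2026.
- Isaacs, I. M. *Finite Group Theory*. AMS, 2008.
- Kaba, S.-O., Mondal, A. K., Zhang, Y., Bengio, Y., Ravanbakhsh, S. Equivariance with learned canonicalization functions. *ICML*, 2023.
- Liebeck, M. W. On graphs whose full automorphism group is an alternating group or a finite classical group. *Proc. London Math. Soc.* 47, 1983.
- Luks, E. M. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. Syst. Sci.* 25, 1982.
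- Maron, H., Fetaya, E., Segol, N., Lipman, Y. On the universality of invariant networks. *ICML*, 2019.
- Mazoit, F., Thomassé, S. Branchwidth of graphic matroids. *Surveys in Combinatorics*, 2007.
- Miller, G. L. Isomorphism of graphs which are pairwise $k$-separable. *Inform. Control* 56, 1983.
- Neumann, P. M. Some algorithms for computing with finite permutation groups. *Groups St Andrews 1985*, 1986.
- Ol'shanskii, A. Yu. Varieties of finitely approximable groups. *Izv. Akad. Nauk SSSR Ser. Mat.* 33, 1969.
- Ravanbakhsh, S. Universal equivariant multilayer perceptrons. *ICML*, 2020.
- Ravanbakhsh, S., Schneider, J., Póczos, B. Equivariance through parameter-sharing. *ICML*, 2017.
- Rédei, L. Das "schiefe Produkt" in der Gruppentheorie. *Comment. Math. Helv.* 20, 1947.
- Robertson, N., Seymour, P. D. Graph minors X: obstructions to tree-decomposition. *J. Combin. Theory B* 52, 1991.
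- Seress, Á. *Permutation Group Algorithms*. Cambridge, 2003.

## Appendix A. Proofs

### A.1. Narrow networks

**Proof of Theorem 2.1.** Write $G=G_C$ and $\zeta=e^{2\pi i/p}$. Since $Z_0$ is central, a representation $V$ is the direct sum of the $G$-invariant spaces
$$V_\lambda=\{v: zv=\zeta^{\lambda\cdot z}v\text{ for all }z\in Z_0\},$$
where $\lambda\in\mathbb F_p^n$ is taken modulo constant vectors. To extend the action to $Z$, we must choose a representative of each class that occurs. The tangle will make these choices additive.

Let $\operatorname{rk}\lambda$ be the rank of the pairing $\sum_i\lambda_iu_iv_i$ on $C\times C^\perp$. With coordinatewise products, its left kernel is $\{u\in C:\lambda u\in C\}$. Hence
$$\operatorname{rk}\lambda=\dim(C+\lambda C)-\dim C,\qquad \operatorname{rk}\mathbf 1_S=\kappa(S).$$
Call $\lambda$ *low* if $(p-1)\operatorname{rk}\lambda<k$.

**I) If $V$ is light and $V_\lambda\ne0$, then $\lambda$ is low.** Take an irreducible $V'\subseteq V_\lambda$. A commutator $[g,g']$ acts on it as $\zeta^{\omega(g,g')}$, where
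$$\omega(g,g')=\sum_i\lambda_i(u_iv_i'-u_i'v_i).$$
This form has rank $2\operatorname{rk}\lambda$ on $C\times C^\perp$. Since $H_C/G$ is cyclic, the image of $G$ in that space has codimension at most one. On this image, $\omega$ has rank at least $2\operatorname{rk}\lambda-2$.

Choose one element of $G$ for each class of the image modulo the radical of the restricted form. Their operators on $V'$ are eigenvectors for conjugation by $G$, with distinct characters. They are therefore linearly independent, and $(\dim V')^2\ge p^{2\operatorname{rk}\lambda-2}$. As $\dim V'<d$, the claim follows.

**II) For low $\lambda$, exactly one vector $\lambda^\circ\in\lambda+\langle\mathbf 1\rangle$ has small support.** Write $C+\lambda C=C+E$ with $\dim E=\operatorname{rk}\lambda$. By induction,
$$\lambda^jC\subseteq C+E+\lambda E+\dots+\lambda^{j-1}E.$$
If $S$ is a union of level sets of $\lambda$, then $\mathbf 1_S$ is a polynomial in $\lambda$ of degree at most $p-1$. Thus $\kappa(S)\le(p-1)\operatorname{rk}\lambda<k$.

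Suppose every level set were small. By (T1) and (T2), their successive unions would be small, including $[n]$. This contradicts (T2). So some level set $\{i:\lambda_i=m\}$ has small complement, and we take $\lambda^\circ=\lambda-m\mathbf 1$. The supports of two distinct representatives cover $[n]$, which proves uniqueness.

If $\lambda$, $\mu$ and $\lambda+\mu$ are low, then
$$(\lambda+\mu)^\circ=\lambda^\circ+\mu^\circ.\tag{2}$$
Indeed, the difference is a constant vector supported in a union of three small sets.

**III) The extension.** Let $z\in Z$ act on $V_\lambda$ by $\zeta^{\lambda^\circ\cdot z}$. This commutes with $G$ and agrees with the given action on $G\cap Z=Z_0$. It therefore defines a representation of $GZ$.

An equivariant linear map sends $V_\lambda$ into $V'_\lambda$. An equivariant bilinear map sends $V_\lambda\times V'_\mu$ into $V''_{\lambda+\mu}$. If this restriction is nonzero, all three indices are low and (2) applies. This proves (1) of the theorem.

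Pointwise multiplication on $\mathbb C^Y$ is equivariant and bilinear. So $Z$ acts by algebra automorphisms of $\mathbb C^Y$, and these are permutations of $Y$. This proves the second statement.

In the original action on the $i$-th copy of the $P$-set, $Z$ acts through characters $\lambda$ supported in $\{i\}$. Singletons are small by (T3), and the empty set is small by (T1) and (T2). So $\lambda^\circ=\lambda$, which proves the third statement. ∎

**Proof of Corollary 2.2.** Let $Y$ be the node set. Then $\mathbb C^Y$ is light, so $G_C^+$ permutes $Y$. It commutes with the projection onto each $G_C$-orbit and with the adjacency matrix of each edge color. It therefore preserves the inputs, the outputs and the colored graph. The inclusion $\mathbb C^{\mathbb N}\to\mathbb C^Y$ is equivariant, so the action on inputs is the original one. ∎

**Proof of Proposition 2.3.** Put $\ell=n/3$ and $t=\lceil\sqrt{n+2}\rceil$. Let $C$ be the row space of a uniformly random $\ell\times n$ matrix. If $\ell$ given columns have rank at most $\ell-t$, some $t$-dimensional subspace of $\mathbb F_p^\ell$ annihilates them. There are fewer than $4p^{t(\ell-t)}$ such subspaces, so this event has probability less than $4p^{-t^2}\le2^{-n}$.

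Hence, for some matrix, every $\ell$ columns have rank greater than $\ell-t$. If $S$ and its complement each involve at least $\ell$ different column positions, then $\kappa(S)>\ell-2t$. This proves (T1) with $k=\ell-2t$, both for $C$ and for its double. The other two axioms are immediate. ∎

**Proof of Corollary 2.4.** Let $G$ be the group in equation (1) for the doubled binary code of Proposition 2.3. Its degree is $N=8n$. Let $s$ exchange the two halves of the coordinates, and put $\hat G=G\rtimes\langle s\rangle$ and $\hat G^+=\hat GZ$. Then $|\hat G^+:\hat G|=2$.

Suppose $\hat G$ is the automorphism group of a graph with fewer than $2^{k-1}$ vertices. As in Corollary 2.2, $GZ$ acts on the graph. The tangle is $s$-invariant, so $(s\lambda)^\circ=s\lambda^\circ$, and the action extends to $\hat G^+$. We obtain a homomorphism $\hat G^+\to\hat G$ that is the identity on $\hat G$. Its kernel has order two, and so contains a central element outside $\hat G$.

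A central element commutes with $c_1$, so it has the form $a^ub^vc^z$. It also commutes with $s$, so the two halves of $z$ agree. Then $z$ has even weight and the element lies in $G$, a contradiction. ∎

### A.2. Nested design

Write $G_O$ for a setwise stabilizer and $G_O^O$ for the group it induces on $O$. Call a group **thin** if it has no section isomorphic to $\mathrm{Alt}(6)$. A-groups are thin. Thinness passes to subgroups, quotients and extensions.

We often use a set $Y$ of objects as new atoms. To expand an object over $Y$, replace each atom $y$ by $\{(*,y)\}$, where $*$ is a fresh color. Expansion is injective and commutes with permutations preserving $Y$. It adds only $O(\text{size of }Y)$ to the size.

A **bracketing** of a nonempty set $J$, its *support*, is one of the following:

- the atom $j$, when $J=\{j\}$;
- a pair of bracketings of the two parts of a partition of $J$;
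- a nonempty set of bracketings of $J$.

**Lemma A.1.** *A thin group $G\le S_I$ fixes a bracketing $\beta$ of $I$ of size $|I|^{O(1)}$, computable in polynomial time. The full stabilizer of $\beta$ is thin. Given a relabeled copy of $\beta$, a bijection of atoms carrying $\beta$ to it can be found in polynomial time.*

**Proof.** If $G$ is intransitive, join bracketings of its orbits by nested pairs. If $G$ is transitive and $|I|>1$, choose blocks $I_1,\dots,I_m$, with $m\ge2$, on which it induces a primitive group $\bar G$. Recursively take a bracketing $\beta_1$ of $I_1$ fixed by $G_{I_1}$. Let $\beta_j$ be its translate to $I_j$, and put
$$\beta=\{(\cdots((\beta_{g1},\beta_{g2}),\beta_{g3})\cdots,\beta_{gm}):g\in\bar G\}.$$
This is $G$-fixed. The resulting tree of blocks has fewer than $|I|$ internal nodes. By (B4), each contributes $|I|^{O(1)}$ to the size.

The stabilizer of $\beta$ permutes the blocks within $\bar G$. The kernel of this action embeds in the product of the stabilizers of the $\beta_j$. So the stabilizer is thin by induction.

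To match $\beta$ with a copy, match the components of each pair. At a set, match any one member with any one member of the copy. This works because the members are translates of each other, and each determines the whole set through reordering by $\bar G$. ∎

**Lemma A.2.** *For an A-group $G\le S_X$, there is a $G$-invariant set $Y$ of objects, of size $|X|^{O(1)}$, such that every $G_y$ is subnormal in $G$, and only the identity of $S_X$ fixes every $y\in Y$.*

**Proof.** For an orbit representative $x$, take a chain $G=H_0>\dots>H_m=G_x$ with each subgroup maximal in the preceding one. The group $H_{i-1}$ permutes the blocks $gH_ix$, for $g\in H_{i-1}$, primitively. Let $R_i\le H_i$ be the kernel.

Let $y$ be a tuple listing $x$ and then all these blocks. Put $L_0=G$ and $L_i=R_1\cap\dots\cap R_i$, so that $G_y=L_m$. Since $L_{i-1}\le H_{i-1}$, we have $L_i\trianglelefteq L_{i-1}$. By (B4), the index is at most $|H_{i-1}:H_i|^{O(1)}$. Hence $G_y$ is subnormal, of index $|X|^{O(1)}$.

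Let $Y$ be the union of the orbits $Gy$. Every atom is the first entry of some member of $Y$, which gives the last assertion. ∎

**Lemma A.3.** *Let $G\le S_Y$ have subnormal point stabilizers. Let $K_0$ be a minimal normal subgroup, $\bar Y$ its set of orbits, and $K$ the kernel of $G$ on $\bar Y$.*

1. *The point stabilizers on $\bar Y$ are subnormal. For each $O\in\bar Y$, the group $G_O^O=K_0^O$ is regular.*
2. *If $K_0$ is an elementary abelian $p$-group, so is $K$.*
3. *Suppose $K_0$ is non-abelian. If $\pi\in S_Y$ preserves each $O\in\bar Y$, and agrees with an element of $G$ on each union $O\cup O'$, then $\pi\in K_0$. In particular, $K=K_0$.*

**Proof.** Let $y\in O$. By (B2), $K_0$ normalizes $G_y$, so $G_y$ fixes $O$ pointwise. Since $G_O=K_0G_y$, the first statement follows. The second follows from $K\le\prod_OK_0^O$.

For the third, write $K_0=T_1\times\dots\times T_m$ with each $T_j$ non-abelian simple. Then $K_0^O$ is the product of the factors that act nontrivially on $O$. Write $\pi|_O=\prod_j t_{j,O}$ accordingly.

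Suppose $T_j$ acts nontrivially on both $O$ and $O'$. Let $g\in G$ agree with $\pi$ on their union. The factor $gT_jg^{-1}$ has the same image on $O$ as $T_j$, so it equals $T_j$. Since $T_j$ is faithful on $O$, the elements $g$ and $t_{j,O}$ conjugate it in the same way. The same holds for $t_{j,O'}$. As $T_j$ has trivial center, $t_{j,O}=t_{j,O'}$. Thus $\pi$ is the product of these common elements, and lies in $K_0$. ∎

The next lemma differs from Theorem 3.1 in that the stabilizer is taken inside $G$.

**Lemma A.4.** *Let $G\le S_X$ be an A-group, and let $\chi$ be a homomorphism from $G$ to an elementary abelian $p$-group. Some object of size $|X|^{O(1)}$ has $G$-stabilizer $\ker\chi$.*

**Proof.** By forming a tuple of at most $\log_2|G|$ objects, we may assume that $\chi$ maps onto $\mathbb F_p$. Pass to the set $Y$ of Lemma A.2.

Suppose some minimal normal subgroup is not a $p$-group. By Lemma A.3, the corresponding $K$ is perfect or has order prime to $p$. So $\chi$ vanishes on $K$, and we pass to $G/K$ acting on $\bar Y$. There are at most $|Y|$ such steps, each adding $O(|Y|)$ to the size.

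We may now assume that all minimal normal subgroups are $p$-groups. By (B3), the components of $G$ are simple. There are none, since their product would contain a non-abelian minimal normal subgroup. Hence $F^*(G)=O_p(G)=:P$. A Sylow $p$-subgroup is abelian and contains $P$, so by (B3) it equals $P$.

Let $q\le|Y|$ be the exponent of $P$, and embed $\mathbb F_p$ in $\mathbb Z/q$. Let $I$ be the set of $P$-orbits, and put $W=\prod_{O\in I}P^O\le S_Y$. This abelian group has exponent $q$, so $\chi|_P$ extends to a homomorphism $\lambda:W\to\mathbb Z/q$. The group $G$ acts on $W$ through $G/P$, whose order is prime to $p$. By averaging, we may take $\lambda$ to be $G$-invariant.

For $O\in I$, let $\mathcal T_O$ consist of the functions $\tau:O\to\mathbb Z/q$ satisfying
$$\tau(wy)=\tau(y)-\lambda(w)\qquad(w\in P^O,\ y\in O).$$
Since $P^O$ is regular, there are $q$ such functions, differing by constants. Regard $\tau$ as the object $\{(\tau(y),y):y\in O\}$. Invariance of $\lambda$ gives $g\mathcal T_O=\mathcal T_{gO}$.

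For nonempty $J\subseteq I$, call two members of $\prod_{O\in J}\mathcal T_O$ equivalent if their constant differences sum to zero. There are $q$ classes. For a bracketing $\beta$ of $J$ and a class $E$, define an object $\langle\beta,E\rangle$ as follows.

- If $\beta$ is an atom, take the single function in $E$.
- If $\beta=(\beta_1,\beta_2)$, take the set of the $q$ pairs $(\langle\beta_1,E_1\rangle,\langle\beta_2,E_2\rangle)$ with $E_1\times E_2\subseteq E$.
- If $\beta$ is a set, take $\{\langle\beta',E\rangle:\beta'\in\beta\}$.

By induction, $E\mapsto\langle\beta,E\rangle$ is injective, and $g\langle\beta,E\rangle=\langle g\beta,gE\rangle$.

Take the $G$-fixed bracketing $\beta$ of $I$ from Lemma A.1. The objects $\langle\beta,E\rangle$ then have polynomial size. Adding a constant to any one coordinate defines a regular action of $\mathbb Z/q$ on the classes, and $G$ commutes with it. So $G$ acts on the classes through a homomorphism $\chi':G\to\mathbb Z/q$.

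For $w\in P$ we have $\chi'(w)=\sum_O\lambda(w|_O)=\chi(w)$. Thus $\chi'-\chi$ factors through $G/P$, and must vanish. Each $\langle\beta,E\rangle$ therefore has $G$-stabilizer $\ker\chi$. ∎

**Proof of Theorem 3.1.** It suffices to treat the action on the set $Y$ of Lemma A.2. Pairing the resulting object with $Y$ itself gives the required object over $X$.

We use induction on $|Y|$, over A-groups with subnormal point stabilizers. For the trivial group, list $Y$ in a tuple. Otherwise take $K_0,\bar Y,K$ as in Lemma A.3. By induction, $G/K$ is the full stabilizer of an object $\bar h$ over $\bar Y$.

We will construct $G$-fixed objects of total size $|Y|^{O(1)}$ with the following property:

$(\ast)$ *A permutation $\pi$ that fixes these objects and preserves every $O\in\bar Y$ lies in $G$.*

Let $h$ list $\bar Y$, $\bar h$ and these objects. A permutation fixing $h$ acts on $\bar Y$ as some $g\in G$ does. After multiplying by $g^{-1}$, we can apply $(\ast)$. So $h$ has stabilizer $G$. There are at most $|Y|$ inductive steps, and their sizes add, so $h$ has polynomial size.

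Let $\vec O$ be a tuple listing $O$. By Lemma A.3, its stabilizer is a point stabilizer. If $K_0$ is non-abelian, take the orbits $G(\vec O,\vec O')$ for all $O,O'\in\bar Y$. Each has at most $|Y|^2$ members, and Lemma A.3 gives $(\ast)$.

Now let $K_0$ be an elementary abelian $p$-group. Put $W=\prod_OK_0^O\le S_Y$, so that $K=G\cap W$. Let $Q$ be generated by the Sylow $p$-subgroups of $G$. Each of them is abelian and contains $K$. Hence
$$K\le W_1:=C_W(Q).$$

**I) Forcing $\pi\in W_1$.** For $O,O'\in\bar Y$, let $U=G_O\cap G_{O'}$. Let $U_0$ consist of the elements of $U$ that agree on $O\cup O'$ with an element of $K$. The group induced by $U$ on $O\cup O'$ is elementary abelian. So $K\le U_0\trianglelefteq U$, and $U/U_0$ is elementary abelian.

Apply Lemma A.4 to $U/K$ acting on $\bar Y$. It gives an object $z$ over $\bar Y$ with $U$-stabilizer $U_0$. Include the orbit $G(\vec O,\vec O',z)$. It has at most $|Y|^2$ members, because the pointwise stabilizer of $O\cup O'$ lies in $U_0$.

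A permutation $\pi$ as in $(\ast)$ is trivial on $\bar Y$, so it fixes $z$. Hence, for some $g\in G$,
$$(\pi\vec O,\pi\vec O',z)=g(\vec O,\vec O',z).$$
The first two entries force $g\in U$, and the third forces $g\in U_0$. So $\pi$ agrees with an element of $K$ on every $O\cup O'$. In particular, $\pi\in W$.

Given $y\in Y$ and $s\in Q$, choose $t\in K$ that agrees with $\pi$ at $y$ and at $sy$. Then $\pi sy=tsy=sty=s\pi y$. Therefore $\pi\in W_1$.

**II) Forcing $\pi\in K$.** The group $G$ acts on $W_1$ through $G/Q$, whose order is prime to $p$. By Maschke's theorem, $W_1$ has a $G$-equivariant endomorphism $e$ with kernel $K$.

For $O\in\bar Y$, the group $G_OW_1$ is an A-group, because the Sylow $p$-subgroups of $G_O$ centralize $W_1$. Define
$$\chi_O(gw)=e(w)|_O\qquad(g\in G_O,\ w\in W_1).$$
This is well defined because $G_O\cap W_1=K$. It is a homomorphism because $G_O$ acts trivially by conjugation on the abelian group $K_0^O=G_O^O$.

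Lemma A.4 gives an object $z_O$ over $Y$ whose stabilizer in $G_OW_1$ is $\ker\chi_O\ge G_O$. Include the orbit $G(O,z_O)$. It has at most $|Y|$ members, and exactly one has first entry $O$. So $\pi$ fixes $z_O$. Since $\pi\in W_1$, this means that $e(\pi)|_O$ is trivial. This holds for every $O$, so $\pi\in\ker e=K$. ∎

### A.3. Canonical design

We need to match an object with a relabeled copy. The argument follows Luks (1982) and Miller (1983).

**Lemma A.5.** *Let $h$ be a tuple over $X$, one of whose entries is a bracketing of $X$ from Lemma A.1. A Boolean circuit of size polynomial in the size of $h$ can, given a relabeled copy $h'$, find a bijection of atoms carrying $h$ to $h'$.*

**Proof.** By Lemma A.1, we can find the coset of bijections that match the two bracketings. It is a coset of a thin group, whose generators we hard-wire.

We refine this coset one height at a time, so that it matches the constituents of $h$ with those of $h'$. The constituents at the next height form a family $\mathcal E$ of subsets of
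$$A=\{\text{colors used in }h\}\times\{\text{constituents already matched}\}.$$
The current group acts on $A$. It therefore suffices to find, in a coset $\pi\Gamma$ with $\Gamma$ thin, all bijections carrying $\mathcal E$ to a given family $\mathcal E'$.

Compute a $\Gamma$-fixed bracketing $\beta$ of $A$. Let $A_s$ consist of the pairs $(\alpha,E\cap\operatorname{supp}\alpha)$, where $E\in\mathcal E$ and $\alpha$ is a constituent of $\beta$ of height at most $s$. Define $A_s'$ in the same way from $\pi\beta$ and $\mathcal E'$. Every desired bijection carries $A_s$ to $A_s'$, and at the top height the converse holds. We impose these conditions in order.

For $s=0$, this is an instance of (B5) on $A\times\{0,1\}$. Suppose the condition has been imposed for $s$. A new element with $\alpha=(\alpha_1,\alpha_2)$ is specified by its two restrictions, which form an element of $A_s\times A_s$. Matching these elements is again an instance of (B5). A new element with $\alpha$ a set adds no condition, because $\alpha$ has the same support as its members.

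The algorithm takes polynomial time, so it has polynomial-size circuits. ∎

**Proof of Theorem 3.2.** For a representative $m$ of each orbit on $\mathbb M$, Theorem 3.1 gives an object with stabilizer $G_m$. Tag it with a color specific to the orbit, and take its translates. This gives an equivariant injection $m\mapsto h_m$.

Let $h$ list an object with stabilizer $G$, a $G$-fixed bracketing of $\mathbb N$ from Lemma A.1, and the set $\{h_m:m\in\mathbb M\}$. Its constituents form a colored membership graph $\mathcal D$ of size $(NM)^{O(1)}$, in which we mark the atoms. An automorphism of $\mathcal D$ is determined by its action on atoms, and fixes $h$. So $\operatorname{Aut}\mathcal D=G$.

On $X_\delta$, a comparison is computed exactly by
$$[x_n>x_{n'}]=\delta^{-1}\big(\mathrm{ReLU}(x_n-x_{n'})-\mathrm{ReLU}(x_n-x_{n'}-\delta)\big).$$
An AND, an OR, or an equality test on a sum of bits takes a constant number of ReLUs. Below, neurons are indexed by constituents, which $G$ permutes, and by labels, which it fixes. The wiring rules respect this action, so coloring by orbits gives a $G$-network.

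**I) Order the constituents.** Order atoms by their input values, and put objects of smaller height first. For equal height, set $u<v$ if the lexicographically greatest pair in their symmetric difference belongs to $v$. This is an OR over $v\setminus u$ of an AND over $u\setminus v$ of earlier comparisons. Counting predecessors gives the bits $[\rho_x(u)=i]$ of a ranking $\rho_x$ of $\mathcal D$.

**II) Find a group element.** For labels $i,j$ and a color $\gamma$, take the OR of
$$[\rho_x(u)=i]\wedge[\rho_x(v)=j]$$
over all $\gamma$-edges $(u,v)$. These OR neurons are fixed by $G$, and they describe the relabeled graph $\rho_x(\mathcal D)$. By Lemma A.5, a circuit of fixed neurons finds an isomorphism $\iota:\rho_x(\mathcal D)\to\mathcal D$. Then $g=\iota\rho_x$ lies in $G$. Compute
$$[gu=v]=\bigvee_i\big([\rho_x(u)=i]\wedge[\iota(i)=v]\big),$$
where $v$ serves as a fixed label.

**III) Apply $\psi$.** Fixed neurons compute
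$$(gx)_v=\sum_{u\in\mathbb N}\mathrm{ReLU}\big(x_u+[gu=v]-1\big).$$
Feed them to one copy of $\psi$, also fixed by $G$, and output
$$\phi_m(x)=\sum_{m'}[gh_m=h_{m'}]\,\psi_{m'}(gx).$$
Here the product of a bit $t$ and a number $y\in[-R,R]$ is computed as $\mathrm{ReLU}(y+Rt-R)-\mathrm{ReLU}(-y+Rt-R)$, with $R$ a bound for $\psi$ on the cube. Thus $\phi(x)=g^{-1}\psi(gx)$. There are $(NM)^{O(1)}$ neurons outside the copy of $\psi$. ∎

### A.4. The dichotomy

**Proof of Theorem 1.1.** **I)** For equivariant $f$ and $x\in X_\delta$, Theorem 3.2 gives
$$\|\phi(x)-f(x)\|_\infty=\|\psi(gx)-f(gx)\|_\infty.$$
This proves (b).

For (a), put $x^*=(1,\dots,N)/N$ and $y^*=(1,\dots,M)$. Define $f(x)=r_x^{-1}y^*$ if $x$ has no ties and $r_x\in G$, and $f(x)=0$ otherwise. This function is equivariant. By (B5), an ordinary network of polynomial size computes it on $X_{1/N}$. By (b), so does a $G$-network $\phi$ of polynomial size.

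If $(\pi,\tau)$ is an equivariance of $\phi$, then $f(\pi x^*)=\tau y^*\ne0$. Hence $\pi\in G$ and $\tau y^*=\pi y^*$. The entries of $y^*$ are distinct, so $\tau$ is the action of $\pi$ on $\mathbb M$.

**II)** By (B1), $\mathcal C$ contains a group $P$ as in Section 2, and hence every $G_C\le P^n$. Since $N$ is a fixed multiple of $n$, Proposition 2.3 and Corollary 2.2 give (a).

For (b), let $f(x)=1$ exactly when $x$ has no ties and the lexicographically least element of $r_xG_C^+$ lies in $r_xG_C$. This function is $G_C$-invariant. By (B5), an ordinary network of polynomial size computes it on $X_\delta$.

For $x$ without ties, $f$ equals 1 at exactly one of the $p$ points $c_1^jx$. By Corollary 2.2, the network takes a single value $y$ at all of them. Its total error there is $|y-1|+(p-1)|y|\ge1$. Integrating over the cube gives error at least $1/p$. ∎

## Appendix B. Background on Permutation Groups

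A *section* of a group is a quotient of a subgroup. A subgroup is *subnormal* if it is joined to the whole group by a chain in which each term is normal in the next. A transitive action is *primitive* if it preserves no nontrivial partition. A minimal normal subgroup is either elementary abelian or a direct product of non-abelian simple groups.

**(B1)** A non-abelian $p$-group whose proper subgroups are all abelian has two generators. Their commutator is central of order $p$, and the quotient by the center is $\mathbb F_p^2$ (Rédei, 1947).

**(B2)** A minimal normal subgroup of a finite group normalizes every subnormal subgroup (Wielandt; see Isaacs, 2008, Chapter 2).

**(B3)** An A-group $H$ satisfies $H'\cap Z(H)=1$, so quasisimple A-groups are simple. The generalized Fitting subgroup $F^*(G)$ is the product of the largest normal nilpotent subgroup and the *components*, which are the subnormal quasisimple subgroups. It contains its own centralizer in $G$ (Isaacs, 2008, Chapters 5 and 9).

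**(B4)** A primitive group of degree $m$ with no section $\mathrm{Alt}(6)$ has order $m^{O(1)}$ (Babai et al., 1982). This form of the theorem uses the classification of finite simple groups.

**(B5)** For permutation groups given by generators, polynomial time suffices to test membership, find orbits and blocks, evaluate a homomorphism given on generators, and find the lexicographically least element of a coset (Seress, 2003). Suppose in addition that $\Gamma\le S_A$ has no section $\mathrm{Alt}(6)$, and that $\pi:A\to A'$ is a bijection. Then the elements of $\pi\Gamma$ carrying a given subset of $A$ to a given subset of $A'$ can be found, as a coset, in polynomial time. This is the algorithm of Luks (1982), with its running time bounded by (B4).
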